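# The Worst-Case and Smoothed Cost of the Greedy Guarantee under Size Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ items, $k$ types and budget $B$, the greedy algorithm for monotone $k$-submodular maximization makes up to $nkB$ function evaluations. Threshold algorithms avoid the factor $B$ by giving up part of greedy's guarantee. We study whether this loss is necessary.

For $k=1$ and $B\ge2$, we prove that every deterministic algorithm with greedy's guarantee $1-(1-1/B)^B$ needs $nB-4B^4n^{4/5}$ evaluations. Greedy is therefore optimal, including the leading constant, when $B=o(n^{1/15})$. For $B\ge300$ and $n\ge B^{10}$, a lower bound of $\Omega(nB)$ survives an additive loss of $1/(4000B^3)$.

The ratio $1/2$ for general $k$ under a total size constraint behaves differently. We reach $1/2-\varepsilon$ deterministically with $\mathcal O(nk\log(1/\varepsilon))$ evaluations.

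Finally, we determine the smoothed complexity of lazy greedy up to a constant factor. Suppose that marginal gains are perturbed by independent factors in $[1-\sigma,1]$, one per item-type pair, with $\sigma\le1/2$. Then lazy greedy, stopped once the remaining gains are worth at most $\varepsilon$ times the optimum, makes $\mathcal O(nk\sigma^{-1}\log B\log(B/\varepsilon))$ evaluations in expectation, under total or individual size constraints.

## 1 INTRODUCTION

In sensor placement and influence maximization, one evaluation of the objective means estimating an entropy or simulating a diffusion. Algorithms for these problems are therefore compared by the number of evaluations they make. The reference point is the greedy algorithm, which examines every candidate before each of its $B$ choices. For a monotone submodular function on $n$ items, it makes at most $nB$ evaluations and has the approximation ratio

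$$\alpha_B:=1-(1-1/B)^B$$

[Nemhauser et al., 1978]. When each chosen item also receives one of $k$ types, it has ratio $1/2$ under a total size (TS) constraint and $1/3$ under individual size (IS) constraints [Ohsaka and Yoshida, 2015].

Nie et al. [2023] obtained the last two ratios, less $\varepsilon$, with $\mathcal O(nk\varepsilon^{-1}\log(B/\varepsilon))$ evaluations. Two observations in their paper motivate this one.

**Dependence on the budget:** The deterministic algorithms that they compare against keep greedy's guarantee, and all of them pay a factor $B$. Their own algorithms, like the threshold algorithm for $k=1$, lose $\varepsilon$ and pay a factor $1/\varepsilon$. Can a deterministic algorithm be cheaper than greedy without being worse?

**Lazy evaluation:** In their influence maximization experiments, greedy with lazy evaluation uses far fewer evaluations than stochastic greedy. Its worst-case bound gives no hint of this. Why is lazy greedy fast?

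### 1.1 OUR CONTRIBUTIONS

First, we answer the budget question for $k=1$ on large ground sets. When $B\ge2$ and $B=o(n^{1/15})$, a deterministic algorithm with ratio $\alpha_B$ cannot save any constant fraction of greedy's evaluations (Theorem 2). The algorithm may query sets of any size and use unlimited computation. For $B\ge300$ and $n\ge B^{10}$, even the ratio $\alpha_B-1/(4000B^3)$ needs $\Omega(nB)$ evaluations (Theorem 3). A randomized algorithm attains that ratio in expectation with $\mathcal O(n\log B)$ evaluations.

Second, we show that Theorem 3 has no counterpart for the ratio $1/2$ under a TS constraint. Thresholds can be halved between passes at no cost in the ratio. This replaces the factor $\varepsilon^{-1}\log(B/\varepsilon)$ of Nie et al. by $\log(1/\varepsilon)$ (Theorem 6).

Third, we give a smoothed analysis of lazy greedy with a cutoff on the gains. It holds for every $k$ and every down-closed constraint, and its bound is tight within a factor $3$ as $n\to\infty$ (Theorem 7).

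Our lower bounds concern $k=1$ and ratios close to $\alpha_B$. They do not settle the complexity of the ratio $1-1/e$, which is smaller than $\alpha_B$ by $\Theta(1/B)$. Table 1 compares the results.

### 1.2 RELATED WORKS

**Lower bounds:** Nemhauser and Wolsey [1978] showed that, for fixed $B$, no algorithm with $\mathcal O(n)$ evaluations improves on $\alpha_B$. Theorem 2 is the converse statement: asymptotically fewer evaluations than greedy cannot reach $\alpha_B$ deterministically. Kuhnle [2021], Li et al. [2022] and Peng and Rubinstein [2025] proved lower bounds for constant ratios, all at most linear in $n$.

The closest work is [arXiv:2612.21633, Theorem 18]. It shows that a deterministic $(1-1/e)$-approximation needs $\Omega(n^{4/3})=\Omega(n\sqrt B)$ evaluations when $B=\lfloor n^{2/3}\rfloor$. We assume a higher ratio and obtain a tight bound, so neither result implies the other. From that work we take the idea of letting an answer depend on when the set was first queried. Our unperturbed function follows Nemhauser and Wolsey.

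**Fast algorithms:** Decreasing thresholds are due to Badanidiyuru and Vondrák [2014]. For $k=1$, Kuhnle [2021] and Li et al. [2022] reduced their cost to $\mathcal O(n/\varepsilon)$ with a one-pass estimate of the optimum, which we reuse. Stochastic greedy [Mirzasoleiman et al., 2015, Buchbinder et al., 2015] makes $\mathcal O(n\log(1/\varepsilon))$ evaluations. Each of its steps closes a $(1-\varepsilon)/B$ fraction of the remaining gap in expectation, which gives the ratio $\alpha_B-\varepsilon$. For unbounded $k$, no constant ratio above $1/2$ is possible with polynomially many evaluations [Iwata et al., 2016].

**Lazy evaluation and smoothing:** Lazy greedy is due to Minoux [1978], and smoothed analysis to Spielman and Teng [2004]. Rubinstein and Zhao [2022] perturb the budget and study approximation ratios. Schwartzman [2024] studies mini-batch algorithms on smoothed instances. Our proof fixes all perturbations but one and bounds a gap, in the manner of Beier and Vöcking [2006]. We know of no earlier smoothed bound on the number of lazy evaluations.

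**Table 1:** Selected bounds. Algorithms and lower bounds are deterministic unless marked otherwise. The last row is for the perturbed instance of Corollary 8.

| Reference | Setting | Ratio | Evaluations |
|---|---|---|---|
| Nemhauser et al. [1978] | $k=1$ | $\alpha_B$ | $\le nB$ |
| Mirzasoleiman et al. [2015] | $k=1$, randomized | $\alpha_B-\varepsilon$ in expectation | $\mathcal O(n\log(1/\varepsilon))$ |
| arXiv:2612.21633 | $k=1$, $B=\lfloor n^{2/3}\rfloor$ | $1-1/e$ | $\Omega(n\sqrt B)$ |
| **Theorem 2** | $k=1$, $B\ge2$ | $\alpha_B$ | $\ge nB-4B^4n^{4/5}$ |
| **Theorem 3** | $k=1$, $B\ge300$, $n\ge B^{10}$ | $\alpha_B-\frac1{4000B^3}$ | $>nB/16-1$ |
| Ohsaka and Yoshida [2015] | TS; IS | $\frac12$; $\frac13$ | $\mathcal O(nkB)$ |
| Nie et al. [2023] | TS; IS | $\frac12-\varepsilon$; $\frac13-\varepsilon$ | $\mathcal O(nk\varepsilon^{-1}\log(B/\varepsilon))$ |
| **Theorem 6** | TS | $\frac12-\varepsilon$ | $\mathcal O(nk\log(1/\varepsilon))$ |
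| **Corollary 8** | TS; IS, smoothed | $\frac12-\varepsilon$; $\frac13-\varepsilon$ | $\mathcal O(nk\sigma^{-1}\log B\log(B/\varepsilon))$ expected |

## 2 PROBLEM STATEMENT

Let $V$ be a set of $n$ items and $[k]$ a set of types. An *assignment* is a set $S\subseteq V\times[k]$ in which no item occurs twice. Its set of items is $\operatorname{supp}(S)$. We write $S+a$ for $S\cup\{a\}$ and $f(a|S)$ for $f(S+a)-f(S)$.

A function $f$ on assignments is *monotone $k$-submodular* if
$$f(a|S)\ge f(a|S')\ge0$$
whenever $S\subseteq S'$ and the item of $a$ is not in $\operatorname{supp}(S')$. We assume $f(\emptyset)=0$. For $k=1$ we identify pairs with items, and $f$ is a monotone submodular set function. An *evaluation*, or *query*, returns the exact value of $f$ on any assignment.

**Problem 1 (TS).** Maximize $f(S)$ subject to $|S|\le B$.

**Problem 2 (IS).** Maximize $f(S)$ subject to using each type $i$ at most $B_i\ge1$ times. Here $B:=\sum_iB_i$.

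We denote the optimal value by $\mathrm{OPT}$. The next lemma is the exchange argument of Ohsaka and Yoshida [2015], in the form we need.

**Lemma 1.** *Let $S$ be built one item at a time, each item $v$ receiving its currently best type, with marginal gain $\gamma_v$. For every assignment $O$,*
$$f(O)\le f(S)+\sum_{v\in\operatorname{supp}(O)\cap\operatorname{supp}(S)}\gamma_v+\sum_{(v,i)\in O:\ v\notin\operatorname{supp}(S)}f((v,i)|S).$$

*Proof.* Start from $O$ and insert the pairs of $S$ in order. Before inserting the pair of item $v$, delete the pair of $O$ with that item, if there is one. The current assignment contains all earlier pairs of $S$, so this deletion costs at most $\gamma_v$. Insertions do not lower the value. The final assignment consists of $S$ and the pairs in the last sum, and diminishing returns bounds its value as claimed. ∎

## 3 LOWER BOUND - ONE TYPE

In this section $k=1$, so Problems 1 and 2 coincide. We prove two results.

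**Theorem 2.** *Let $B\ge2$. Every deterministic $\alpha_B$-approximation algorithm for monotone submodular maximization with $n$ items and budget $B$ makes at least $nB-4B^4n^{4/5}$ evaluations in the worst case.*

**Theorem 3.** *Let $B\ge300$ and $n\ge B^{10}$. Every deterministic algorithm for the same problem with ratio $\alpha_B-1/(4000B^3)$ makes more than $nB/16-1$ evaluations in the worst case.*

Both proofs start from a function that hides an optimal set $O$ of value $1$. Every $B$-set with at most one element of $O$ has value $\alpha_B$. We show that small penalties can be subtracted from the values of such sets, subject to one averaging condition. An adversary then gives smaller penalties to sets that are queried later. It chooses $O$ only after the algorithm has stopped.

### 3.1 PLANTING AN OPTIMAL SET

Let $\rho=1-1/B$, so that $\rho^B\ge1/4$. For integers $r\ge0$ and $s\ge-1$, define
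$$y_r(s)=\begin{cases}\rho^s,&s\le r,\\ \rho^r\max\{0,\,1-\frac{s-r}{B-1}\},&s\ge r,\end{cases}$$
and put
$$y=\tfrac12(y_{B-1}+y_{B+2}),\qquad z(s)=\rho\,y(s-1)\ \ (s\ge0),\qquad \eta=\frac1{128B^3}.$$
Then $z(s)=\rho^s$ for $s\le B$, and $y(s)=z(s)=0$ for $s\ge2B+2$.

**Lemma 4.** *Let $B\ge2$, $n\ge3B+2$, and let $O\subseteq V$ have size $B$. Let $\pi$ assign a number in $[-\eta,\eta]$ to every set $X$ with $|X|\le B$ and $|X\cap O|\le1$. Suppose that $\pi(\emptyset)=0$ and*
$$\sum_{o\in O}\pi(S+o)\le B\,\pi(S)\qquad\text{for all }S\subseteq V\setminus O\text{ with }|S|<B.\tag{1}$$
*Put $\pi(X)=0$ for $|X|>B$. Then there is a monotone submodular $f$ with $f(\emptyset)=0$ and $f(O)=1$ such that*
$$f(X)=1-z(|X|)-\rho^{|X|}\pi(X)\tag{2}$$
*whenever $|X\cap O|\le1$ or $|X|>3B$.*

*Proof.* Write $X=S\cup T$ with $S=X\setminus O$ and $T=X\cap O$. Let $s=|S|$ and $t=|T|$. We will set
$$f(X)=1-u(s,t)-g(S,T)$$
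and check that all second differences of $u+g$ are nonnegative.

**The unperturbed function:** Let $u(s,0)=z(s)$, and let $u(s,t)=(1-t/B)\,y(s)$ for $1\le t\le B$. Note that $u(s,1)=z(s+1)$.

The decrement $y_r(s)-y_r(s+1)$ equals $\rho^s/B$ for $s<r$. It equals $\rho^{r-1}/B$ for the next $B-1$ values of $s$, and then it is zero. Hence $y_r$ is non-increasing and convex, and $y_r(s)\le\rho\,y_r(s-1)$. It follows that $y$ and $z$ are non-increasing and convex, and that $z\ge y$.

There are three kinds of second differences of $u$, according to where the two added elements lie.

| Added elements | $t=0$ | $t\ge1$ |
|---|---|---|
| both outside $O$ | $z(s)-2z(s+1)+z(s+2)$ | $(1-\frac tB)\big(y(s)-2y(s+1)+y(s+2)\big)$ |
| one in $O$ | $z(s)-2z(s+1)+z(s+2)$ | $\big(y(s)-y(s+1)\big)/B$ |
| both in $O$ | $z(s)-y(s)$ | $0$ |

All entries are nonnegative. For $s\le B$, the summand $y_{B+2}/2$ alone makes the first row at least $(B-t)/(8B^3)$ and the second row at least $1/(8B^2)$. Also,
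$$z(B)-y(B)=\frac{\rho^{B-1}}{2B(B-1)}\ge\frac1{8B^2}.\tag{3}$$

**The perturbation:** Let $P(X)=\rho^{|X|}\pi(X)$. For $s<B$, put
$$\ell(S)=P(S)+\sum_{o\in O}\big(P(S+o)-P(S)\big)=\rho^{s+1}\Big(\sum_{o\in O}\pi(S+o)-B\pi(S)\Big).$$
By (1) and the bound on $\pi$, we have $-2(B-1)\eta\le\ell(S)\le0$. For $s<B$, define
$$g(S,T)=P(S)+\sum_{o\in T}\big(P(S+o)-P(S)\big)-\ell(S)\,\frac{\max\{t-1,0\}}{B-1}.$$
For $s=B$, let $g(S,\emptyset)=P(S)$. In all remaining cases let $g(S,T)=0$.

For every $S$ we have $g(S,O)=0$ and $|g(S,T+o)-g(S,T)|\le4\eta$. Therefore $|g(S,T)|\le4\eta(B-t)$.

**Submodularity:** Consider a second difference based at $S\cup T$. If $s>B$, then $g$ does not contribute. Let $s\le B$.

- If both added elements are outside $O$, then $g$ contributes at least $-16\eta(B-t)=-(B-t)/(8B^3)$.
- If exactly one is in $O$, then $g$ contributes at least $-8\eta\ge-1/(8B^2)$.
- If both are in $O$ and $s<B$, then $g$ contributes a nonnegative amount. Indeed, $g(S,\cdot)$ is a modular function plus a convex function of $t$.
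- If both are in $O$ and $s=B$, then $g$ contributes only when $T=\emptyset$. It then contributes at least $-\eta$, which (3) covers.

In each case the total is nonnegative, so $f$ is submodular.

**The remaining claims:** The definitions give $f(\emptyset)=0$, $f(O)=1$, and (2) for $t\le1$. If $|X|>3B$, then $t=B$ or $s\ge2B+2$. In both cases $f(X)=1$, which agrees with (2). In particular $f(a|V\setminus\{a\})=0$ for all $a$. By submodularity, $f$ is monotone. ∎

### 3.2 TIME STAMPS

Fix a deterministic algorithm that makes at most $q$ queries on every instance, where $q+1\le nB$. The adversary answers up to $q$ queries by formula (2), with a function $\pi$ specified below. We will find a valid $f$ that agrees with all its answers, so the algorithm has in fact stopped by then.

Extend the output to a set $A$ of size $B$, and record $A$ as one more query. (If there is no output yet, take any $A$.) Number the queries $1,\dots,Q$, where $Q\le q+1$, and regard $\emptyset$ as query $0$.

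For $|S|<B$, let
$$C(S)=\{a\notin S:\ S+a\text{ is queried}\}.$$
Put $\theta=\lceil n^{3/5}\rceil$. A set $S$ with $|S|<B$ becomes *busy* at the first query after which $\theta$ distinct sets $S+a$ have been queried. Let $R$ be the number of sets that ever become busy. A query contributes to at most $B$ of the sets $C(S)$, so
$$\sum_S|C(S)|\le QB,\qquad R\le QB/\theta\le B^2n^{2/5}.\tag{4}$$

For a queried set $X$ with $|X|\le B$, let its *stamp* $\operatorname{st}(X)$ be the first time at which it is either queried or busy. The adversary knows this number when $X$ is first queried, and it never changes.

**Lemma 5.** *Let $S$ be queried, with $|S|<B$, and let $x\ge0$. At most $x+\theta+R$ elements $a\in C(S)$ satisfy $\operatorname{st}(S+a)\le\operatorname{st}(S)+x$.*

*Proof.* At most $R$ of the sets $S+a$ ever become busy. Each of the others is stamped when it is first queried. At most $\theta$ of them are queried by time $\operatorname{st}(S)$, and at most $x$ more by time $\operatorname{st}(S)+x$. ∎

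Call a $B$-set $O$ *separated* if no query of size at most $3B$ contains two of its elements. In each proof it suffices to find a separated $O$ and to extend $\pi$ to the unqueried sets so that (1) holds. Lemma 4 then gives an instance that agrees with all answers, with
$$\mathrm{OPT}=1,\qquad f(A)=\alpha_B-\rho^B\pi(A).\tag{5}$$
By monotonicity, the output is worth at most $f(A)$.

### 3.3 PROOF OF THEOREM 2

The bound is vacuous unless $n>1024B^{15}$, so assume this. Let $w=\lceil B^3n^{4/5}\rceil$ and $m=n-3w>0$. By (4),
$$\theta+R\le w,\qquad R^2\le Bw.$$
Suppose that $q+1<Bm$. We show that the algorithm does not achieve $\alpha_B$. This proves $q\ge Bm-1\ge nB-4B^4n^{4/5}$.

**The answers:** For a queried set $X$ with $|X|\le B$, let
$$b(X)=\begin{cases}B^{|X|},&\operatorname{st}(X)\ge m|X|,\\0,&\text{otherwise,}\end{cases}\qquad\quad\pi(X)=\frac{\eta}{2B^{B+1}}\big(1-b(X)\big).$$
Then $\pi(\emptyset)=0$ and $|\pi(X)|\le\eta/(2B)$. Since $\operatorname{st}(A)\le Q<Bm$, we have $\pi(A)>0$.

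**Choosing $O$:** For a queried busy set $S$, let
$$E(S)=\{a\in C(S):\operatorname{st}(S+a)<\operatorname{st}(S)+m\}.$$
Lemma 5 gives $|E(S)|\le m+w=n-2w$.

A queried set that extends $j$ busy sets by one element contributes $j\le1+\binom j2$ to the sum of $|C(S)|$ over busy $S$. Two distinct sets have at most one common one-element extension. Hence
$$\sum_{S\text{ busy}}|C(S)|\le Q+R^2<B(n-2w).$$
So at least $2w$ elements lie in $C(S)$ for at most $B-1$ busy sets $S$. Choose $o_1$ uniformly among these elements.

Let $S_2,\dots,S_r$, with $r\le B$, be the queried busy sets for which $o_1\in E(S_j)$. Given $o_1$, choose $o_2,\dots,o_B$ independently. For $j\le r$, choose $o_j$ uniformly from $V\setminus E(S_j)$. For $j>r$, choose it uniformly from $V$. With $O=\{o_1,\dots,o_B\}$, we always have
$$O\not\subseteq E(S)\quad\text{for every queried busy }S.\tag{6}$$

Call an ordered pair $(a,a')$ *forbidden* if one of the following holds:

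- $a=a'$;
- both lie in one query of size at most $3B$;
- both lie in $C(S)$ for a set $S$ that never becomes busy.

By (4), the number of forbidden pairs is at most
$$n+9B^2Q+\theta BQ\le4B^2n^{8/5}.$$
For $i<j$, the pair $(o_i,o_j)$ takes any given value with probability at most $(2w)^{-2}$. The probability that some such pair is forbidden is therefore at most
$$\frac{B^2}2\cdot\frac{4B^2n^{8/5}}{4w^2}\le\frac1{2B^2}<1.$$
Fix a choice with no forbidden pair. Then $O$ has $B$ elements and is separated.

**Condition (1):** On unqueried sets of size at most $B$, put $\pi=\eta/(2B)$ if the set avoids $O$. Put $\pi=-\eta$ if it contains exactly one element of $O$. Let $S\subseteq V\setminus O$ with $|S|<B$.

**Case 1:** Some $S+o$ is unqueried. The left side of (1) is at most
$$-\eta+(B-1)\frac{\eta}{2B}\le-\frac\eta2\le B\pi(S).$$

**Case 2:** Every $S+o$ is queried, but $S$ is not. Each term on the left is at most $\eta/(2B)=\pi(S)$.

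**Case 3:** The set $S$ and every $S+o$ are queried. Then $O\subseteq C(S)$. Since $B\ge2$ and there is no forbidden pair, $S$ is busy. By (6), some $o^*\in O$ has $\operatorname{st}(S+o^*)\ge\operatorname{st}(S)+m$.

Here (1) says that $\sum_ob(S+o)\ge B\,b(S)$. This is clear if $b(S)=0$. Otherwise $\operatorname{st}(S)\ge m|S|$, so $b(S+o^*)=B^{|S|+1}=B\,b(S)$.

Thus (1) holds, and (5) gives $f(A)<\alpha_B\mathrm{OPT}$. ∎

### 3.4 PROOF OF THEOREM 3

The loss in the previous proof is exponentially small in $B$. We obtain a polynomial loss by making the penalty linear in the stamp. Suppose that $q+1\le nB/16$.

**The answers:** For a queried set $X$ with $|X|\le B$, let
$$\pi(X)=\frac\eta{3B}\Big(|X|-\frac{8\operatorname{st}(X)}n\Big).$$
Since $0\le8\operatorname{st}(X)/n\le B/2$, we have $|\pi(X)|\le\eta/3$ and $\pi(A)\ge\eta/6$. Also $\pi(\emptyset)=0$.

**Choosing $O$:** Call $S$ *dense* if $|C(S)|>n/16$. By (4), there are at most $B^2$ dense sets. For a queried dense set $S$, let
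$$E_0(S)=\{a\in C(S):\operatorname{st}(S+a)\le\operatorname{st}(S)\},$$
$$E_1(S)=\{a\in C(S):\operatorname{st}(S+a)\le\operatorname{st}(S)+n/4\}.$$
As $n\ge B^{10}$, we have $\theta+R\le3n/B^4$. Lemma 5 gives $|E_0(S)|\le3n/B^4$ and $|E_1(S)|\le n/3$.

Sample $B$ elements of $V$ independently and uniformly. We bound the probabilities of four bad events.

1. Two samples coincide or lie in one query of size at most $3B$. The probability is at most $\frac{B^2}2(n+9B^2Q)/n^2\le B^5/n$.
2. More than half of the samples lie in $C(S)$ for some set $S$ that is not dense. For one such $S$, with $p=|C(S)|/n\le1/16$, the probability is at most $2^Bp^{B/2}\le16p\,2^{-B}$. By (4), the sum over $S$ is at most $B^22^{-B}$.
3. A sample lies in some $E_0(S)$. The probability is at most $B^2\cdot B\cdot3/B^4=3/B$.
4. More than half of the samples lie in some $E_1(S)$. By Hoeffding's inequality, the probability is at most $B^2e^{-B/18}$.

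For $B\ge300$ these bounds sum to less than $1$. Fix a sample that avoids all four events. It forms a separated set $O$.

**Condition (1):** On unqueried sets of size at most $B$, put $\pi=\eta/3$ if the set avoids $O$. Put $\pi=-\eta$ if it contains exactly one element of $O$. Let $S\subseteq V\setminus O$ with $|S|<B$.

**Case 1:** $S$ is unqueried. Then every $\pi(S+o)$ is at most $\eta/3=\pi(S)$.

**Case 2:** At least half of the sets $S+o$ are unqueried. Then the average of $\pi(S+o)$ is at most $(-\eta+\eta/3)/2=-\eta/3\le\pi(S)$.

**Case 3:** Otherwise $S$ is queried, and it is dense because event 2 does not occur. No element of $O$ is in $E_0(S)$, so
$$\pi(S+o)-\pi(S)\le\frac\eta{3B}\qquad\text{for }o\in O\cap E_1(S).$$
For $o\in O\setminus E_1(S)$, the set $S+o$ is unqueried or has a stamp above $\operatorname{st}(S)+n/4$. In both cases the difference is at most $-\eta/(3B)$. At most half of $O$ lies in $E_1(S)$, so the differences have a nonpositive sum.

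Thus (1) holds, and (5) gives
$$f(A)\le\alpha_B-\frac\eta{24}=\alpha_B-\frac1{3072B^3}<\alpha_B-\frac1{4000B^3}.\qquad∎$$

Both adversaries choose $O$ after seeing every query, which is possible only against a deterministic algorithm. Stochastic greedy with $\varepsilon=1/(4000B^3)$ attains the ratio of Theorem 3 in expectation with $\mathcal O(n\log B)$ evaluations. At this ratio, randomization saves a factor $\Omega(B/\log B)$.

## 4 HALVING THRESHOLDS - TOTAL SIZE

For general $k$, greedy's guarantee for Problem 1 is $1/2$. Algorithm 1 approaches it much faster than Section 3 might suggest. It first estimates the optimum as in Kuhnle [2021] and Li et al. [2022]. It then differs from the threshold algorithm of Nie et al. [2023] in two ways: each item receives its best type, and the threshold is halved after each pass.

**Algorithm 1** Halving Thresholds-TS

> **Input:** a value oracle for $f$, a budget $B$, and $\varepsilon\in(0,1/2)$.
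>
> 1. Set $A\leftarrow\emptyset$. For each item $v$, find the pair $a=(v,i)$ that maximizes $f(a|A)$. Add it to $A$ if $f(a|A)\ge f(A)/B$.
> 2. Set $\Gamma\leftarrow f(A)$ and $S\leftarrow\emptyset$. Let $\tau_j=3\Gamma/(2^jB)$ and $J=\lceil\log_2(3/\varepsilon)\rceil$.
> 3. For $j=1,\dots,J$, and for each item $v\notin\operatorname{supp}(S)$:
>    - Find the pair $a=(v,i)$ that maximizes $f(a|S)$. Add it to $S$ if $f(a|S)\ge\tau_j$.
>    - If $|S|=B$, return $S$.
> 4. Return $S$.

**Theorem 6.** *For every $k$ and every monotone $k$-submodular $f$, Algorithm 1 is a $(1/2-\varepsilon)$-approximation for Problem 1. It makes at most $nk(1+\lceil\log_2(3/\varepsilon)\rceil)$ evaluations. If it returns $B$ pairs, their value is at least $\mathrm{OPT}/2$.*

*Proof.* **Run-time:** There are at most $J+1$ passes, each with at most $nk$ evaluations.

**The estimate:** Every pair whose item is not in $\operatorname{supp}(A)$ has marginal gain at most $\Gamma/B$ with respect to $A$. Lemma 1 gives $\mathrm{OPT}\le3\Gamma$.

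We also have $\Gamma\le2\,\mathrm{OPT}$. This is clear if $|A|\le B$. Otherwise let $A'$ be the last $B$ pairs of $A$. The rule in step 1 gives $\Gamma-f(A\setminus A')\ge f(A\setminus A')$. Hence $f(A')\ge\Gamma-f(A\setminus A')\ge\Gamma/2$.

**Approximation guarantee:** We claim that after $j$ complete passes of step 3,
$$\mathrm{OPT}\le2f(S)+(B-|S|)\tau_j.\tag{7}$$
For $j=0$ this is $\mathrm{OPT}\le3\Gamma$. For $j\ge1$, every chosen pair had gain at least $\tau_j$. Every pair of an unused item now has gain at most $\tau_j$. Suppose that an optimal solution shares $x$ items with $S$. The first sum in Lemma 1 is then at most $f(S)-(|S|-x)\tau_j$, and the second is at most $(B-x)\tau_j$. This proves (7).

**Case 1:** The budget is filled in pass $j+1$. Let $S$ be the solution at the start of that pass. The output has value at least $f(S)+(B-|S|)\tau_j/2$. By (7), this is at least $\mathrm{OPT}/2$.

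**Case 2:** The budget is never filled. Then (7) with $j=J$ gives
$$\mathrm{OPT}\le2f(S)+\varepsilon\Gamma\le2f(S)+2\varepsilon\,\mathrm{OPT}.\qquad∎$$

A loss of $1/\mathrm{poly}(B)$ from the ratio $1/2$ therefore costs only $\mathcal O(nk\log B)$ evaluations. The reason is that (7) is applied before the last pass. The pairs added in that pass are never exchanged against the optimum, and this pays for halving the threshold.

## 5 LAZY GREEDY - TOTAL AND INDIVIDUAL SIZE

Let the feasible solutions be any down-closed family of assignments of size at most $B$. This covers Problems 1 and 2. A pair $a\notin S$ is *available* if $S+a$ is feasible.

**Algorithm 2** Lazy Greedy with cutoff $\tau$ [Minoux, 1978]

> Set $S\leftarrow\emptyset$. Begin round 1 by evaluating every pair $a$ and setting $\operatorname{key}(a)\leftarrow f(\{a\})$. Then repeat:
>
> 1. Let $a$ be an available pair with the largest key. If there is none, or if $\operatorname{key}(a)<\tau$, return $S$.
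> 2. If $a$ was evaluated in the current round, add it to $S$ and begin a new round. Otherwise evaluate it and set $\operatorname{key}(a)\leftarrow f(a|S)$.

Keys are upper bounds on marginal gains. Algorithm 2 therefore makes greedy's choices until the best gain falls below $\tau$.

**The smoothed model:** An adversary fixes $f$ and the constraint. Each pair $a$ then receives an independent random factor $\xi_a\in(0,1]$, where $\ln\xi_a$ has density at most $1/\sigma$. For example, $\xi_a$ may be uniform on $[1-\sigma,1]$. Define
$$f_\xi(S)=\mathbb E[f(S')],$$
where $S'$ keeps each $a\in S$ independently with probability $\xi_a$. One may read $\xi_a$ as the probability that a sensor works, or that a sponsored user posts the message. We have
$$f_\xi(a|S)=\xi_a\,\mathbb E[f(a|S')],\tag{8}$$
so $f_\xi$ is monotone $k$-submodular. The expectation in (8) does not depend on $\xi_a$. The algorithm is run on $f_\xi$.

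Let $\varphi(x)=x\ln(e/x)$ for $0<x\le1$, with $\varphi(0)=0$ and $\varphi(x)=1$ for $x\ge1$. This function is concave and non-decreasing. For $\Delta\ge0$,
$$\frac1\sigma\int_0^\sigma\min\{1,\Delta/x\}\,dx=\varphi(\Delta/\sigma).\tag{9}$$

**Theorem 7.** *Let $d=\max_af(\{a\})$, let $0<\tau<d$, and put $\Lambda=\ln(d/\tau)$. In the smoothed model, the expected number of evaluations of Algorithm 2 on $f_\xi$ is at most*
$$nk\Big(1+B\,\varphi\Big(\frac\Lambda{\sigma B}\Big)\Big).\tag{10}$$
*For all fixed $k,B,\sigma,\Lambda$, there are smoothed instances of Problem 1 on which the expectation is at least $1/3-o(1)$ times (10) as $n\to\infty$.*

For $\Lambda\le\sigma B$, the bound (10) equals $nk\big(1+\frac\Lambda\sigma\ln\frac{e\sigma B}\Lambda\big)$.

*Proof.* By (8), ties between positive keys or gains of different available pairs have probability zero. We ignore them.

**Upper bound:** Fix a pair $a$ and condition on all factors other than $\xi_a$. Run greedy with cutoff $\tau$, with $a$ removed. Let $S_0,\dots,S_r$ be its solutions, where $r\le B$, and let
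$$d\ge\gamma_1\ge\dots\ge\gamma_r\ge\tau$$
be its gains. Put $\gamma_{r+1}=\tau$ and $\Delta_j=\ln(\gamma_j/\gamma_{j+1})$. Then $\sum_{j\le r}\Delta_j\le\Lambda$. The actual run makes the same choices until it selects $a$.

For $j\le r$, let $c_j=f_\xi(a|S_{j-1})/\xi_a$ if $a$ is available at $S_{j-1}$, and let $c_j=0$ otherwise. Define the *margin*
$$m_j=\min_{i\le j}\ln\frac{\gamma_i}{c_i}-\ln\xi_a,$$
which may be $+\infty$. The margins are non-increasing in $j$. If $a$ is not selected in rounds $1,\dots,j$, then $m_j>0$. By (8), neither the minimum nor $\Delta_j$ depends on $\xi_a$.

Suppose that $a$ is evaluated in round $s$ and next in round $t$, where $s<t\le r+1$. Its key in between is $\xi_ac_s$. When it is evaluated in round $t$, this key is the largest available one and is at least $\tau$. Hence $\xi_ac_s\ge\gamma_t$. For every $j$ with $s\le j<t$, it follows that
$$\sum_{i=s}^{t-1}\Delta_i=\ln\frac{\gamma_s}{\gamma_t}\ge\ln\frac{\gamma_s}{\xi_ac_s}\ge m_s\ge m_j>0.$$
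Therefore $\sum_{j=s}^{t-1}\min\{1,\Delta_j/m_j\}\ge1$. The ranges $[s,t-1]$ for successive evaluations are disjoint. So $a$ is evaluated at most
$$1+\sum_{j\le r:\ m_j>0}\min\{1,\Delta_j/m_j\}$$
times.

Each finite $m_j$ has density at most $1/\sigma$, and $\min\{1,\Delta_j/x\}$ is non-increasing for $x>0$. By (9), the $j$-th term has expectation at most $\varphi(\Delta_j/\sigma)$. Pad the sequence $\Delta_j$ with zeros to length $B$. Jensen's inequality gives
$$\sum_j\varphi(\Delta_j/\sigma)\le B\,\varphi\big(\Lambda/(\sigma B)\big).$$
Summing over the $nk$ pairs proves (10).

**Tightness:** Let $\Delta=\Lambda/B$ and $f(S)=1-e^{-\Delta|S|}$, so that $d=1-e^{-\Delta}$ and $\tau=de^{-\Lambda}$. Let each $-\ln\xi_a$ be uniform on $[0,\sigma]$. Then $f_\xi(S)=1-\prod_{a\in S}(1-d\xi_a)$, and greedy always picks the available pair with the largest factor. As $n\to\infty$, the $B$ chosen factors tend to $1$ in probability. The gain in round $t\le B$ therefore tends to $de^{-(t-1)\Delta}>\tau$.

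Fix a pair $a$ and condition on $x=-\ln\xi_a$, where $x/\Delta$ is not an integer. With probability tending to $1$, its item is never selected. After an evaluation in round $s$, its key tends to $de^{-x-(s-1)\Delta}$. It is evaluated again in the first round whose gain is below this key. In the limit, this happens $h=\lceil x/\Delta\rceil$ rounds later. So $a$ is evaluated $\lceil B/h\rceil$ times with probability tending to $1$.

Since $1/h\ge\frac12\min\{1,\Delta/x\}$, equation (9) and bounded convergence show that the limiting expectation per pair is at least
$$\max\Big\{1,\ \frac B2\varphi(\Delta/\sigma)\Big\}\ge\frac13\big(1+B\varphi(\Delta/\sigma)\big).$$
All pairs are symmetric, which completes the proof. ∎

**Corollary 8.** *Let the factors be independent and uniform on $[1-\sigma,1]$, with $0<\sigma\le1/2$, and let $0<\varepsilon<1$. Run Algorithm 2 on $f_\xi$ with cutoff $\varepsilon\max_af_\xi(\{a\})/B$. It achieves, for $f_\xi$, the ratio $1/2-\varepsilon$ in Problem 1 and $1/3-\varepsilon$ in Problem 2. For $k=1$ it achieves $\alpha_B-\varepsilon$. Its expected number of evaluations is at most*
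$$nk\big(1+\sigma^{-1}\ln(eB)\ln(2B/\varepsilon)\big).$$

*Proof.* If all singleton values are zero, we return $\emptyset$ at once. Otherwise, the output is a prefix of a greedy solution. The omitted gains total at most $\varepsilon\max_af_\xi(\{a\})\le\varepsilon\,\mathrm{OPT}$. The ratios follow from greedy's guarantees [Nemhauser et al., 1978, Ohsaka and Yoshida, 2015].

The cutoff is at least $\varepsilon d/(2B)$, and a higher cutoff only ends the same execution earlier. Apply Theorem 7 with $\Lambda=\ln(2B/\varepsilon)$. Since $\Lambda\ge\sigma$, we have $B\varphi(\Lambda/(\sigma B))\le(\Lambda/\sigma)\ln(eB)$. ∎

The proof shows what makes lazy greedy slow. A pair is evaluated often only if its gain stays just below the winning gain for many rounds. A threshold algorithm prevents this by rounding gains to a grid, at a cost in the ratio. Independent variation between pairs makes it unlikely, and the algorithm does not need to know $\sigma$. This is one possible explanation for the experiments of Nie et al. [2023]; we have not tested it on their data.

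## 6 CONCLUSION

For one type and a ground set that is large compared with the budget, greedy makes asymptotically the fewest evaluations of any deterministic algorithm with its guarantee. The ratio $1/2$ for $k$ types under a total size constraint can be approached with a number of passes logarithmic in $1/\varepsilon$. After independent perturbations of fixed size, lazy greedy with a cutoff makes near-linearly many evaluations under both kinds of size constraints.

We did not determine the deterministic complexity of the ratio $1-1/e$ for $k=1$. We also did not determine whether the exact ratio $1/2$ can be reached deterministically with near-linearly many evaluations, for all $k$ and arbitrary real values. The best approximation ratio under individual size constraints is not addressed here.
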